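# Frontier estimation in location-scale models with many environmental variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Florens, Simar and Van Keilegom proposed to remove environmental factors $Z$ from the input and the outputs by location-scale regressions, and to estimate a "pure" frontier from the residuals. Their aim was to escape the curse of dimensionality in $Z$. We determine how far this is possible for the full frontier when the dimension $d_z$ of $Z$ grows like $n^\alpha$, $0<\alpha<1$. We assume affine conditional means, affine conditional variances bounded above and below, a log-concave law for $Z$, and light-tailed errors whose density is bounded below at the frontier. The frontier is a monotone Lipschitz function of $d_x$ outputs, of smoothness $\gamma\in[1,2]$. Up to arbitrarily small powers of $n$, the minimax $L_1$ rate for the conditional frontier is $n^{-\gamma/(\gamma+d_x)}+d_z/n$. A fixed number of linear programs gives the rate $n^{-\gamma/(\gamma+d_x)}+(d_z/n)^{\gamma/2}$. No polynomial-time estimator does better, unless worst-case lattice problems can be approximated in quantum polynomial time. The same holds for the pure frontier, with an additional term $n^{-1/2}$. For convex frontiers the linear programs are minimax optimal. For $\gamma=1$, least squares pre-whitening is optimal in polynomial time under the lattice hypothesis, although it can be polynomially slower than the minimax rate.

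**Key Words:** Nonparametric Frontiers, Conditional Efficiency, Pre-whitening, Minimax Rates, Linear Programming, Computational Lower Bounds.

## 1 Introduction

Efficiency analysis compares the cost $Y$ of a firm with the lowest cost at which its outputs $X\in\mathbb R^{d_x}$ can be produced. This frontier is usually estimated under shape restrictions only. The free disposal hull (FDH) uses monotonicity, and data envelopment analysis (DEA) adds convexity. When the density of the data is bounded away from zero at the frontier, the optimal $L_1$ rates in these two models are $n^{-1/(d_x+1)}$ and $n^{-2/(d_x+2)}$ (Korostelev et al., 1995a, 1995b).

Firms also face different environmental conditions $Z\in\mathbb R^{d_z}$. Regressing efficiency scores on $Z$ is meaningful only if $Z$ leaves the frontier unchanged (Simar and Wilson, 2007). Conditioning on $Z$, as in Cazals et al. (2002), needs no such restriction, but its rates deteriorate quickly with $d_z$ (Jeong et al., 2010).

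Florens, Simar and Van Keilegom (2011), hereafter FSV, proposed a third approach. They standardize $X$ and $Y$ by their conditional means and variances given $Z$, and envelop the residuals. The resulting pure frontier does not involve $Z$, which suggests that it should be estimable as if $Z$ were absent. For fixed $d_z$ and smooth enough regression functions, they obtain the root-$n$ rate for the partial (order-$m$) pure frontier. For the full frontier their report proves consistency. Mastromarco et al. (2025) develop another way of removing $Z$, also in fixed dimension. This leaves a basic question open: how many environmental variables can be removed before the frontier becomes harder to estimate, and by what method?

We answer this question, at the level of rate exponents in $L_1$, when $d_z$ grows like $n^\alpha$ and the conditional means and variances are affine. The law of $Z$ is an unknown log-concave law. The errors have light tails and a density bounded below at the frontier, and the frontier is monotone and Lipschitz with smoothness $\gamma\in[1,2]$. There are three findings.

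First, the statistical cost of removing $Z$ is $d_z/n$. This is the square of the least squares error, and it cannot be avoided even if the frontier is affine with known slope.

Second, for convex frontiers this cost is attained by a fixed number of linear programs, which re-estimate the location and scale functions from the firms near the frontier. No curvature or differentiability is needed, so linear and polyhedral technologies are covered.

Third, without convexity the cost in polynomial time is $(d_z/n)^{\gamma/2}$. The same linear programs attain it, and improving on it would give quantum polynomial-time algorithms for worst-case lattice problems. If no such algorithms exist, the FSV procedure with sample splitting is optimal in polynomial time for $\gamma=1$. For example, take one output and $d_z=\sqrt n$. A Lipschitz frontier can then be estimated with exponent $1/2$, as if $Z$ were absent, but only with exponent $1/4$ in polynomial time. Convexity restores $1/2$ in polynomial time.

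Our methods draw on several lines of work. Frontier fitting by linear programming goes back to Aigner and Chu (1968). Envelopes of minimal area, without covariates, are studied by Korostelev and Tsybakov (1993) and Girard et al. (2005). A jump in the error density is known to allow faster regression estimates than least squares. See Hall and Van Keilegom (2009) and Jirak et al. (2014), and Yi and Neykov (2024) for many regressors with uniform noise. In those papers the boundary of the error law consists of one or two points. Here it is an unknown surface, along which the errors made in whitening the outputs move the data. This makes the problem non-convex.

The computational bound uses the continuous learning with errors problem of Bruna et al. (2021), which Song et al. (2021) applied to periodic regression functions. Padding and rotating the secret are standard in that literature. Our way of simulating Gaussian side information is close to that of Kim et al. (2023). Diakonikolas et al. (2025) and Compton and Schramm (2026) study computational limits for estimating regression coefficients under non-Gaussian noise. We know of no published minimax rates or computational bounds for frontiers with a growing number of environmental variables.

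Section 2 fixes notation and Section 3 describes the model. Section 4 presents the estimators and the results. Section 5 discusses their use and Section 6 concludes. The formal conditions and all proofs are in the Appendix.

## 2 Basic Notations

Inequalities, products and ratios of vectors are taken componentwise. The conditional frontier is
$$\tau(x,z)=\inf\{y: P(Y\ge y\mid X\ge x,Z=z)<1\}.$$
We observe $n$ independent copies of $(X,Y,Z)$. The dimension $d_x$ is fixed, and
$$d_z=\lfloor n^\alpha\rfloor,\quad 0<\alpha<1,\qquad r=(d_z/n)^{1/2}.$$
We write $\|f\|_A=\int_A|f|$ and use the three cubes
$$T=[-1,1]^{d_x},\qquad B'=[-5/4,5/4]^{d_x},\qquad B=[-3/2,3/2]^{d_x}.$$

A statement holds *with high probability* (w.h.p.) if its probability tends to one uniformly over the class of laws considered. An estimator *attains the exponent* $s$ if its loss is at most $n^{-s}$ w.h.p. It is a *polynomial-time* estimator if a randomized algorithm computes its value at any given point in time polynomial in $n$. As usual, real numbers are carried to polynomially many digits and rounding is ignored.

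Our computational lower bound uses the following hypothesis. Let $w$ be uniform on the unit sphere of $\mathbb R^q$. Let $G_i\sim N(0,I_q)$ and $e_i\sim N(0,q^{-2c})$, all independent.

**(H)** For no fixed $c>0$ is there an algorithm, running in time polynomial in $q$, that decides with error probability tending to zero whether pairs $(G_i,\vartheta_i)$ satisfy
$$\vartheta_i=\sqrt q\,w^\top G_i+e_i \pmod 1, \tag{1}$$
or the $\vartheta_i$ are i.i.d. uniform on $[0,1)$ and independent of the $G_i$.

Bruna et al. (2021) prove that such an algorithm yields quantum polynomial-time algorithms approximating the lattice problems GapSVP and SIVP, in the worst case, within polynomial factors. In their normalization, (1) has frequency $\sqrt{2\pi q}$ and noise level $\sqrt{2\pi}\,q^{-c}$. Their theorem requires a frequency of at least $2\sqrt q$, a noise level below one, and a polynomially bounded ratio of the two. The hardness of these lattice problems is the standard assumption of lattice-based cryptography.

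## 3 The Location-Scale Model

The model of FSV is
$$X=\mu_1(Z)+\sigma_1(Z)\varepsilon_1,\qquad Y=\mu_2(Z)+\sigma_2(Z)\varepsilon_2, \tag{2}$$
where $\varepsilon=(\varepsilon_1,\varepsilon_2)$ is independent of $Z$ and has standardized components. We write $\mu=(\mu_1,\mu_2)$ and $\sigma=(\sigma_1,\sigma_2)$. The pure frontier $\varphi(t)$ is the lower endpoint of the law of $\varepsilon_2$ given $\varepsilon_1\ge t$, and
$$\tau(x,z)=\mu_2(z)+\sigma_2(z)\,\varphi\Big(\frac{x-\mu_1(z)}{\sigma_1(z)}\Big).$$

We measure the smoothness of the Lipschitz function $\varphi$ by
$$\omega(t,h)=\sup_{|u|_\infty\le h}\big|\varphi(t+u)-\varphi(t)-\nabla\varphi(t)^\top u\big|,$$
which is defined for almost every $t$. The frontier has smoothness $\gamma\in[1,2]$ if
$$\int_{[-2,2]^{d_x}}\omega(t,h)\,dt\le Mh^\gamma\qquad\text{for all }h>0. \tag{3}$$
For $\gamma=1$ this is no further restriction. For $\gamma>1$ it holds if $\nabla\varphi$ is Hölder continuous of order $\gamma-1$. For $\gamma=2$ it also holds for every convex Lipschitz frontier, as shown in the Appendix.

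The class $\mathcal P_\gamma$ consists of the laws satisfying (2) and conditions (C1)–(C4) of the Appendix. In short, $\mu$ and $\sigma^2$ are affine, $\sigma^2(Z)$ is bounded above and below, $Z$ is log-concave, $\varepsilon$ has exponential tails and a density bounded below near the frontier, and (3) holds. We denote by $\mathcal P_{\rm conv}\subset\mathcal P_2$ the subclass with convex $\varphi$. The losses are
$$\Delta(\widehat\varphi)=\|\widehat\varphi-\varphi\|_T,\qquad 
\Delta(\widehat\tau)=E\big[\min\{1,|\widehat\tau(X,Z)-\tau(X,Z)|\}\,I(\varepsilon_1\in T)\ \big|\ \text{data}\big],$$
where $(X,Z)$ belongs to a new firm.

**Interpretation**

Least squares recovers the pure input and outputs of each firm with an error of order $r$. Thus each environment has its own copy of the pure frontier, displaced by about $r$, and an envelope of the residuals follows the lowest copies.

A displacement across the frontier can be detected far more accurately, since it moves firms into a region that should be empty. This is the source of the rate $r^2=d_z/n$. To correct the displacement by linear programming, one has to replace the frontier by its tangent planes over distances of order $r$, which costs $r^\gamma$. Theorem 3 shows that, under (H), every polynomial-time method has to pay this cost.

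## 4 Estimation

### 4.1 The proposed estimators

Fix an integer $J\ge1$ and a small $\eta>0$, and put $\kappa=n^\eta$. Split the sample into blocks $I_0,\dots,I_J$ of size $N=\lfloor n/(J+1)\rfloor$.

On $I_0$, regress each component of $(X,Y)$ on $(1,Z)$ by least squares to get $\widetilde\mu$. Regress the squared residuals in the same way, and let $\widetilde\sigma^2$ be the maximum of this fit and $1/(2L)$, where $1/L$ is the lower bound on the variances. Let $\bar z$ be the mean of the $Z_i$ in $I_0$. In the other blocks, form the residuals
$$\widetilde\varepsilon_i=\frac{(X_i,Y_i)-\widetilde\mu(Z_i)}{\widetilde\sigma(Z_i)}.$$
An estimate $\widehat g(t,z)$ of the frontier of $\widetilde\varepsilon$ given $Z=z$, set to zero for $t\notin B$, defines
$$\widehat\tau(x,z)=\widetilde\mu_2(z)+\widetilde\sigma_2(z)\,\widehat g\Big(\frac{x-\widetilde\mu_1(z)}{\widetilde\sigma_1(z)},z\Big). \tag{4}$$
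The *FSV estimator*, in this split-sample form, takes $J=1$ and
$$\widehat g(t,z)=\widehat\varphi(t)=\min\{\widetilde\varepsilon_{2i}: i\in I_1,\ \widetilde\varepsilon_{1i}\ge t\}.$$

To improve on it we let the frontier move with $z$. For $v=(e,k)\in\mathbb R^{d_x+1}\times\mathbb R^{d_x+1}$, the map $\varepsilon\mapsto e+(1+k)\varepsilon$ sends the graph of a function $f$ to the graph of
$$A_vf(t)=e_2+(1+k_2)f\Big(\frac{t-e_1}{1+k_1}\Big).$$
So that $A_v$ is always defined, the components of $v$ are first truncated to $[-1/2,1/2]$. The linear part of $A_vf-f$ is
$$D[f]v(t)=e_2+k_2f(t)-\nabla f(t)^\top(e_1+k_1t).$$

We consider corrections of the form
$$v(z)=\Big(\frac{b_e(z)}{\widetilde\sigma(z)},\frac{b_k(z)}{\widetilde\sigma^2(z)}\Big),\qquad b_e,\ b_k\text{ affine}.$$
The components of $b_e$ and $b_k$ are called the *numerators* of $v$. A correction is *admissible* for $I_j$ if each numerator $b$ satisfies
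$$|b(\bar z)|\le\kappa(n^{-1/2}+r^2),\qquad |b(Z_i)|\le\kappa r\quad(i\in I_j).$$

A *mesh* is a number $h=3\cdot2^{-l}$, $l=0,1,\dots$. It divides $B$ into cubic cells of side $h$. Let $\mathcal A_h$ be the set of functions that are affine on each cell, with central value and partial derivatives bounded by $\kappa$ in absolute value. Gradients of such functions are taken cell by cell.

Both new estimators solve, over a suitable family of functions $g$, the program
$$\text{maximize }\ \Lambda(g)=\frac1N\sum_{i\in I_j}\int_B g(t,Z_i)\,dt\quad\text{subject to}\quad g(\widetilde\varepsilon_{1i},Z_i)\le\widetilde\varepsilon_{2i}\ \ (i\in I_j,\ \widetilde\varepsilon_{1i}\in B). \tag{5}$$
If it is infeasible, we return zero.

*The linear programming estimator.* Put $h_*=\max\{r,n^{-1/(\gamma+d_x)}\}$, and let $h_j$ be the largest mesh not exceeding $h_*^{1-2^{-j}}$. Start from $\widehat\ell_0=0$. For $j=1,\dots,J$, solve (5) over
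$$g(\cdot,z)=\ell+D[\widehat\ell_{j-1}]v(z),\qquad \ell\in\mathcal A_{h_j},\quad v\text{ admissible}.$$
This is a linear program in $(\ell,v)$. Call its solution $(\widehat\ell_j,\widehat v_j)$. We set $\widehat\varphi=\widehat\ell_J$ and use the last fitted $g$ in (4).

*The global estimator.* Take $J=1$, and let $h$ be the largest mesh not exceeding $n^{-1/(\gamma+d_x)}$. Write $\ell^\sharp(t)=\sup_{t'\in B}\{\ell(t')-L|t-t'|\}$, where $L$ bounds the Lipschitz constant of $\varphi$. Solve (5) over
$$g(\cdot,z)=A_{v(z)}\ell^\sharp,\qquad \ell\in\mathcal A_h,\quad v\text{ admissible}.$$
We set $\widehat\varphi=\widehat\ell^{\,\sharp}$ and use the fitted $g$ in (4). This program is not convex.

### 4.2 Asymptotic results

Throughout, $0<\alpha<1$ and $1\le\gamma\le2$ are fixed.

**Theorem 1** *Assume (C1)–(C4) and let $\zeta>0$. The following hold w.h.p. over $\mathcal P_\gamma$.*

*(i) If $J$ is large enough and then $\eta$ is small enough, the linear programming estimator satisfies*
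$$\Delta(\widehat\tau)\le n^\zeta\big\{n^{-\gamma/(\gamma+d_x)}+(d_z/n)^{\gamma/2}\big\},\qquad 
\Delta(\widehat\varphi)\le n^\zeta\big\{n^{-\gamma/(\gamma+d_x)}+(d_z/n)^{\gamma/2}+n^{-1/2}\big\}.$$

*(ii) If $\eta$ is small enough, the global estimator satisfies the same bounds with $d_z/n$ in place of $(d_z/n)^{\gamma/2}$.*

*(iii) Both losses of the split-sample FSV estimator are at most $n^\zeta\{n^{-1/(1+d_x)}+(d_z/n)^{1/2}\}$.*

The term $n^{-1/2}$ comes from the standardization of $\varepsilon$, which enters $\varphi$ but not $\tau$. The next result shows that part (ii) is optimal.

**Theorem 2** *Over $\mathcal P_\gamma$, no estimator of $\tau$ attains an exponent larger than $\min\{\gamma/(\gamma+d_x),1-\alpha\}$, and no estimator of $\varphi$ attains an exponent larger than $\min\{\gamma/(\gamma+d_x),1-\alpha,1/2\}$. The same holds over $\mathcal P_{\rm conv}$ with $\gamma=2$. The bound $1-\alpha$ already holds when $Z$ is standard normal, the scales are constant and $\varphi$ is affine with known slope.*

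Part (i) is optimal in polynomial time.

**Theorem 3** *Assume (H). Over $\mathcal P_\gamma$, no polynomial-time estimator of $\tau$ or of $\varphi$ attains an exponent larger than $\gamma(1-\alpha)/2$. This already holds when $Z$ is standard normal and the scales are constant. For $\tau$ it holds even if the law of $\varepsilon$ is known.*

Combining the three theorems gives the following.

**Corollary 4** *Consider the supremum of the exponents attainable for $\tau$.*

*(i) Over $\mathcal P_\gamma$ it equals $\min\{\gamma/(\gamma+d_x),\,1-\alpha\}$.*

*(ii) Over $\mathcal P_{\rm conv}$ it equals $\min\{2/(2+d_x),\,1-\alpha\}$, whether or not the estimators are required to run in polynomial time.*

*(iii) Under (H), over $\mathcal P_\gamma$ and among polynomial-time estimators, it equals $\min\{\gamma/(\gamma+d_x),\,\gamma(1-\alpha)/2\}$. For $\gamma=1$ the split-sample FSV estimator attains every smaller exponent.*

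*For $\varphi$, each of these values is replaced by its minimum with $1/2$.*

## 5 Practical Aspects

**How many variables can be removed**

Table 1 follows from Corollary 4. It shows that convexity does more than improve the rate in $d_x$: it also makes optimal whitening computable.

| Frontier | Any estimator | Polynomial time |
|---|---|---|
| Lipschitz ($\gamma=1$) | $d_x/(d_x+1)$ | $(d_x-1)/(d_x+1)$, under (H) |
| Smoothness $\gamma$ | $d_x/(d_x+\gamma)$ | $(d_x+\gamma-2)/(d_x+\gamma)$, under (H) |
| Convex | $d_x/(d_x+2)$ | $d_x/(d_x+2)$ |

Table 1: *The largest $\alpha$ for which the optimal exponent for $\tau$ is the same as without $Z$, under (C1)–(C4). A zero means that there is no such $\alpha>0$.*

**Size of the programs and tuning**

The $j$th linear program has $(d_x+1)\{(3/h_j)^{d_x}+2(d_z+1)\}$ variables and $O(n)$ constraints. Stopping after $J$ steps costs a factor of at most $n^{2^{-J}}$. The estimators use $\gamma$ and $L$, and under convexity one takes $\gamma=2$. The choice $\kappa=n^\eta$ serves the asymptotic theory. We have not studied finite-sample tuning.

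**Other location and scale functions**

Theorems 2 and 3 remain valid in every larger model. So no additive, single-index or fully nonparametric specification that contains the affine one can have better rates. Theorem 1 is proved for the affine specification only.

## 6 Conclusions

In the affine location-scale model, under (C1)–(C4) and up to arbitrarily small powers of $n$, removing the environment adds $d_z/n$ to the $L_1$ error of full frontier estimation. For convex technologies, linear programming achieves this. For a frontier of smoothness $\gamma$, and under (H), the best that polynomial time allows is $(d_z/n)^{\gamma/2}$. Logarithmic factors, pointwise losses, limit distributions and adaptation to $\gamma$ are not treated here.

## Appendix: Proofs

The constants $L$ and $M$ are fixed, with $L$ and $M/L$ sufficiently large in terms of $d_x$.

**(C1)** $Z$ has a log-concave density. All components of $\mu$ and $\sigma^2$ are affine, and those of $\sigma^2(Z)$ lie in $[1/L,L]$ almost surely.

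**(C2)** $\varepsilon$ is independent of $Z$, its components have mean zero and variance one, and $E\exp(|\varepsilon|/L)\le2$. The vector $\varepsilon_1$ has a density bounded by $L$.

**(C3)** There is a nondecreasing $L$-Lipschitz function $\varphi$ on $\mathbb R^{d_x}$ with $|\varphi(0)|\le L$ and $\varepsilon_2\ge\varphi(\varepsilon_1)$ almost surely. The law of $\varepsilon$ is at least $1/L$ times Lebesgue measure on $\{(t,y):t\in[-2,2]^{d_x},\ 0\le y-\varphi(t)\le1/L\}$.

**(C4)** $\varphi$ satisfies (3).

The function in (C3) coincides with the pure frontier on $(-2,2)^{d_x}$.

If $\varphi$ is convex, (C4) holds with $\gamma=2$. Indeed, the remainder defining $\omega(t,h)$ is then nonnegative and convex in $u$. Hence $\omega(t,h)$ is at most the sum of $\varphi(t+u)-2\varphi(t)+\varphi(t-u)$ over the vertices $u$ of $[-h,h]^{d_x}$. The integral of each term is the difference of the integrals of $\varphi(\cdot+u)-\varphi$ over two cubes whose symmetric difference has volume $O(h)$. It is therefore $O(Lh^2)$.

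**Conventions for the upper bounds.** The letters $C$ and $c$ denote positive constants that do not depend on $n$ or on the law. We write $x\lesssim y$ if $x\le\kappa^{C_0}y$ for large $n$, where $C_0$ depends only on $d_x$ and $J$. We take $\eta$ so small that each of the finitely many such powers of $\kappa$ is $o(h_*^{-1/2})$. Expectations and probabilities involving a generic $Z$ are taken with the data fixed.

The estimators are invariant under invertible affine maps of $Z$, so we assume $EZ=0$ and $\operatorname{Var}Z=I$. We use three facts about such log-concave vectors. The first two are in Lovász and Vempala (2007, Section 5), and the third is due to Adamczak et al. (2010).

* (L1) For a unit vector $w$, $P(|w^\top Z|>x)\le e^{1-x}$.
* (L2) The orthogonal projection of $Z$ on a subspace of dimension $q$ has a density of at least $2^{-8q}$ on the centered ball of radius $1/9$.
* (L3) If $N\ge Cd_z$, then $\|N^{-1}\sum_{i\le N}Z_iZ_i^\top-I\|\le1/4$ with probability at least $1-e^{-c\sqrt{d_z}}$.

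The block means of $Z$ are $O_P(r)$. So w.h.p. $|\bar z|\le1/20$, and every block has sample covariance at least $I/2$.

Composing the maps indexed by small vectors $v$ and $v'$ gives the map indexed by $v+v'+O(|v||v'|)$. Hence, on $B$,
$$|A_v\varphi-A_{v'}\varphi|\le C|v-v'|,\qquad |A_vA_{v'}\varphi-A_{v+v'}\varphi|\le C|v||v'|. \tag{A.1}$$
For small $v$, a change of variables also gives
$$\|A_vf-A_vf'\|_T\le2\|f-f'\|_{B'}\le4\|A_vf-A_vf'\|_B. \tag{A.2}$$

**Lemma 5** *W.h.p. there are a correction $v^*$ and a set $\mathcal Z$, depending on the data only through $I_0$, with $P(Z\notin\mathcal Z)\le n^{-2}$ and the following properties.*

*(a) If $Z=z\in\mathcal Z$, then $\widetilde\varepsilon=e_0(z)+(1+k_0(z))\varepsilon$. With $v_0=(e_0,k_0)$, we have $|v^*(z)|\le C\kappa r$ and $|v_0(z)-v^*(z)|\le C\kappa^2r^2$.*

*(b) All $Z_i$ in $I_1,\dots,I_J$ lie in $\mathcal Z$, and $v^*$ is admissible for these blocks.*

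*(c) The numerators of any admissible $v$ have slopes of norm at most $C\kappa r$, and $P(|v(Z)|>\kappa^2r/2)\le n^{-2}$.*

**Proof.** Consider one component. Let $\xi_i=\sigma(Z_i)\varepsilon_i$, let $H$ be the hat matrix of $I_0$, and let $\|\cdot\|_N$ be the empirical $L_2$ norm. Then $E\|H\xi\|_N^2\le Cr^2$. Given the design, the entries of $\xi$ and $H\xi$ are linear forms in independent centered subexponential variables, with coefficient vectors of bounded norm. So they are all $O(\log n)$ w.h.p.

The $i$th squared residual minus $\sigma^2(Z_i)$ equals
$$\sigma^2(Z_i)(\varepsilon_i^2-1)+(H\xi)_i\{(H\xi)_i-2\xi_i\}.$$
After applying $H$, the first term has empirical norm $O_P(r)$ and the second $O_P(r\log n)$. Hence w.h.p. the slopes of both regressions have errors of norm at most $r\log^2n$.

At $\bar z$, a least squares fit equals the mean response. The two errors there are therefore
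$$N^{-1}\sum_i\xi_i\qquad\text{and}\qquad N^{-1}\sum_i\sigma^2(Z_i)(\varepsilon_i^2-1)-\|H\xi\|_N^2,$$
and both are $O_P(n^{-1/2}+r^2)$.

Define $v^*$ by taking $b_e=\mu-\widetilde\mu$, and $b_k$ equal to half the difference between $\sigma^2$ and its untruncated fit. Let $\mathcal Z$ be the part of the support of $Z$ where all these numerators are at most $\kappa r$ in absolute value. By (L1), $P(Z\notin\mathcal Z)\le n^{-2}$, which gives (b). On $\mathcal Z$ the truncation of $\widetilde\sigma^2$ is inactive, $e_0=b_e/\widetilde\sigma$ and $1+k_0=(1+2b_k/\widetilde\sigma^2)^{1/2}$. This gives (a). Part (c) follows from the lower bound on the sample covariances and from (L1). □

We work on this event from now on. Let
$$g_0(t,z)=\{\tau(\widetilde\mu_1(z)+\widetilde\sigma_1(z)t,z)-\widetilde\mu_2(z)\}/\widetilde\sigma_2(z)$$
be the true conditional frontier of $\widetilde\varepsilon$. For $z\in\mathcal Z$ it equals $A_{v_0(z)}\varphi$ on $B$. For a function $f(t,z)$, put
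$$\rho(f)=E\min\{1,\|f(\cdot,Z)\|_B\}.$$
Given $Z\in\mathcal Z$, the density of $\widetilde\varepsilon_1$ is at most $2L$, and $\varepsilon_1\in T$ implies $\widetilde\varepsilon_1\in B$. So (4) satisfies
$$\Delta(\widehat\tau)\le C\rho(\widehat g-g_0)+n^{-2}. \tag{A.3}$$

**Lemma 6** *Consider any of the programs (5), with mesh $h$. W.h.p., if it has a feasible point $g^*$ with $\Lambda(g_0)-\Lambda(g^*)\le\delta$, where $\delta\ge0$, then its solution satisfies*
$$\rho(\widehat g-g_0)\lesssim\delta+r^2+h^{-d_x}/n.$$

**Proof.** Condition on the earlier blocks. By Lemma 5(c), the parameters of $g$ lie w.h.p. in a fixed set of dimension $O(d_z+h^{-d_x})$ and polynomial diameter. On $B\times\{|z|\le n\}$, $g$ is Lipschitz in these parameters with a constant polynomial in $n$. So there is a fixed finite class $\mathcal G$ with
$$\Gamma:=\log(n|\mathcal G|)\lesssim d_z+h^{-d_x}$$
such that each $g$ has some $g'\in\mathcal G$ with $g-1/n\le g'\le g$ on that set. Note that $P(|Z|>n)\le d_z/n^2=o(1/n)$.

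Given $Z_i\in\mathcal Z$, (C3) shows that observation $i$ violates the constraint in (5) for $g'$ with probability at least
$$c\int_B\min\{1,(g'-g_0)_+(t,Z_i)\}\,dt.$$
If these probabilities sum to more than $\Gamma$, then $g'$ satisfies all constraints with probability at most $e^{-\Gamma}$. By a union bound, w.h.p. the sum is at most $\Gamma$ for every $g'\in\mathcal G$ that satisfies them.

This applies to the $g'$ attached to $\widehat g$. Since $g'-g_0\lesssim1$ at the sample points, we get $\Lambda((g'-g_0)_+)\lesssim\Gamma/N$. Also $\Lambda(g')\ge\Lambda(g_0)-\delta-C/n$. The identity $|x|=2x_+-x$ now gives
$$\Lambda(|g'-g_0|)\lesssim\delta+\Gamma/N.$$

Finally, a function $F$ with values in $[0,1]$ satisfies $Ee^{-F(Z)}\le e^{-EF(Z)/2}$. By Markov's inequality, $N\,EF(Z)/2\le\sum_iF(Z_i)+\Gamma$ except with probability $e^{-\Gamma}$. Apply this to $F(z)=\min\{1,\|(g'-g_0)(\cdot,z)\|_B\}$ for all $g'\in\mathcal G$. □

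A good estimate of $g_0$ need not determine the correction, because $\varphi$ may be almost invariant under some $A_v$. The next lemma shows that it does determine the pure frontier.

**Lemma 7** *Let $v$ be admissible and $u=v^*-v$. Suppose that a function $\ell$ satisfies*
$$E\min\{1,\|\ell-A_{u(Z)}\varphi\|_{B'}\}\le\delta,\qquad \delta\lesssim h_*^{1/2}.$$
*Then $\|\ell-\varphi\|_T\lesssim\delta+r^2+n^{-1/2}$.*

**Proof.** Let $\mathcal H$ be the span of the slopes of the numerators of $u$ and of the fitted variances. Its dimension is at most $3(d_x+1)$, and $u(z)$ depends only on the projection of $z$ on $\mathcal H$. Let $K=\lceil2/\eta\rceil$, let $w$ be uniform on the centered ball of radius $1/\kappa$ in $\mathcal H$, and put $u_l=u(\bar z+lw)$ for $l=0,\dots,K$.

By (L2), for $l\ge1$ the density of the projection of $\bar z+lw$ is at most $C\kappa^{3(d_x+1)}$ times that of the projection of $Z$. Summing over $l$, we find a value of $w$ such that
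$$\|\ell-A_{u_l}\varphi\|_{B'}\lesssim\delta\qquad(l=1,\dots,K). \tag{A.4}$$
The truncation at one has been dropped because the bound tends to zero. By (A.1), (A.2) and (A.4), for every vector $x$ with $|x|\le\kappa^2r$,
$$\|A_{x+u_l}\varphi-A_{x+u_1}\varphi\|_T\lesssim\delta+r^2\qquad(l=1,\dots,K). \tag{A.5}$$

The slopes of the components of $\sigma^2$ have norm at most $L$, since $\sigma^2(Z)$ is bounded by $L$ and $\operatorname{Var}Z=I$. Also $\sigma^2(\bar z)\ge1/L$. So in a fixed neighborhood of $\bar z$ the truncation of $\widetilde\sigma^2$ is inactive, and $u$ and its derivatives up to order $K$ are $O(\kappa r)$. The $K$th difference of $(u_l)$ is therefore $O(\kappa^{1-K}r)=O(1/n)$. Equivalently,
$$u_0=u_1+\sum_{l=1}^K(-1)^{l+1}\binom Kl(u_l-u_1)+O(1/n).$$
Up to $O(1/n)$, we thus pass from $u_1$ to $u_0$ in fewer than $2^K$ steps of the form $\pm(u_l-u_1)$. All intermediate vectors are $O(\kappa r)$, so (A.5) applies to each step. Since $K$ is a constant, (A.4) gives $\|\ell-A_{u_0}\varphi\|_T\lesssim\delta+r^2$. Admissibility gives $|u_0|\lesssim n^{-1/2}+r^2$, and (A.1) completes the proof. □

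**Proof of Theorem 1.** (i) For a mesh $h$ and a cell $Q$, choose a point $t_Q\in Q$ of differentiability at which $\omega_Q=\omega(t_Q,\kappa^3h)$ is at most the average of $\omega(\cdot,\kappa^3h)$ over $Q$. Let $\varphi_h$ be, on $Q$, the tangent plane of $\varphi$ at $t_Q$. Then
$$|\varphi-\varphi_h|\le\omega_Q\le C\kappa^3h\ \text{ on }Q,\qquad \sum_Q|Q|\,\omega_Q\lesssim h^\gamma. \tag{A.6}$$
Suppose $h\ge r/2$ and $|v|\le\kappa^2r$. For $t\in Q$, the point $(t-e_1)/(1+k_1)$ is within $\kappa^3h$ of $t_Q$. Replacing $\varphi$ there by the same tangent plane gives
$$|A_v\varphi-\varphi_h-D[\varphi_h]v|\le2\omega_Q+C\kappa^4r^2\quad\text{on }Q. \tag{A.7}$$

Put $\|f\|_*=\int_B(|f|+|\nabla f|)$. If $f$ is affine on the cells of mesh $h$, equivalence of norms on affine functions gives
$$\sum_Q|Q|\sup_Q(|f|+|\nabla f|)\le C\|f\|_*,\qquad \|f\|_*\le C\|f\|_B/h. \tag{A.8}$$
By (A.6) and (A.8), $\|\varphi_h-\varphi_{h/2}\|_*\lesssim h^{\gamma-1}$. Summing over $O(\log n)$ meshes yields $\|\varphi_{h_{j-1}}-\varphi_{h_j}\|_*\lesssim h_{j-1}^{\gamma-1}$.

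The meshes satisfy $h_j\ge h_*/2$ and $h_j^2\ge h_*h_{j-1}/4$. Since $\gamma\le2$, we have $h_*h_{j-1}^{\gamma-1}\le C(h_*h_{j-1})^{\gamma/2}$. Therefore
$$r\,h_{j-1}^{\gamma-1}+r^2+h_j^{-d_x}/n\le Ch_j^\gamma. \tag{A.9}$$

We prove by induction that w.h.p.
$$\|\widehat\ell_j-\varphi_{h_j}\|_*\lesssim h_j^{\gamma-1}. \tag{A.10}$$
This is clear for $j=0$, as $h_0=3/4$. Assume it for $j-1$, and write $f=\widehat\ell_{j-1}$ and $h=h_j$. Then $\|f-\varphi_h\|_*\lesssim h_{j-1}^{\gamma-1}$. Define a function $R$, constant on each cell $Q$ of mesh $h$, by
$$R=C\Big\{\omega_Q+\kappa^4r^2+\kappa^2r\sup_Q\big(|f-\varphi_h|+|\nabla(f-\varphi_h)|\big)\Big\}.$$
For $C$ large, (A.7), (A.1) and Lemma 5(a) give
$$|A_v\varphi-\varphi_h-D[f]v|\le R\quad(|v|\le\kappa^2r),\qquad |g_0(\cdot,z)-\varphi_h-D[f]v^*(z)|\le R\quad(z\in\mathcal Z). \tag{A.11}$$
By (A.6), (A.8) and (A.9), $\|R\|_B\lesssim h^\gamma$. Moreover $\sup R\lesssim h\le h_*^{1/2}$, so $\varphi_h-R\in\mathcal A_h$.

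The function $g^*=\varphi_h-R+D[f]v^*$ lies between $g_0-2R$ and $g_0$ on $B\times\mathcal Z$. It is therefore feasible, and Lemma 6 and (A.9) give
$$\rho(\widehat g-g_0)\lesssim h^\gamma. \tag{A.12}$$

Put $u=v^*-\widehat v_j$. Outside a set of values of $z$ of probability at most $2n^{-2}$, we have $z\in\mathcal Z$ and $|u(z)|\le\kappa^2r$. For these $z$, (A.11) shows that both
$$\widehat\ell_j-\varphi_h-D[f]u(z)\qquad\text{and}\qquad \widehat\ell_j-A_{u(z)}\varphi \tag{A.13}$$
differ from $(\widehat g-g_0)(\cdot,z)$ by at most $2R$.

By (A.12), for at least one such $z$ the first function in (A.13) has $L_1$ norm $\lesssim h^\gamma$. It is affine on the cells of mesh $h$, because the grids are nested. By (A.8) its $\|\cdot\|_*$ norm is $\lesssim h^{\gamma-1}$. Since $\|D[f]u(z)\|_*\lesssim r\lesssim h^{\gamma-1}$, (A.10) follows.

Now take $j=J$. From (A.3) and (A.12) we get $\Delta(\widehat\tau)\lesssim h_J^\gamma$. Applying Lemma 7 to the second function in (A.13) gives $\Delta(\widehat\varphi)\lesssim h_J^\gamma+n^{-1/2}$. Since $h_*\ge n^{-1/2}$, we have $h_J^\gamma\le n^{2^{-J}}h_*^\gamma$. Choose $J$ with $2^{-J}<\zeta/2$, and then $\eta$ small.

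(ii) Let $\ell_*=\varphi_h-\omega_Q-\kappa^3r^2$ on each cell $Q$. Then $\ell_*\in\mathcal A_h$ and $\ell_*^\sharp\ge\ell_*$ on $B$. Since $\varphi$ is $L$-Lipschitz, $\ell_*^\sharp\le\varphi-\kappa^3r^2$ everywhere. By Lemma 5(a) and (A.1), $g^*=A_{v^*}\ell_*^\sharp$ lies below $g_0$ on $B\times\mathcal Z$, so it is feasible.

For $z\in\mathcal Z$ we have $\|(g_0-g^*)(\cdot,z)\|_B\lesssim h^\gamma+r^2$. Indeed, (A.6) handles the points $t$ with $(t-e_1)/(1+k_1)\in B$. The remaining points have volume $\lesssim r$, and at them the difference is $\lesssim r+h$. They contribute $\lesssim r^2+h^2$. Lemma 6 now gives $\rho(\widehat g-g_0)\lesssim h^\gamma+r^2$, and (A.3) gives the bound for $\widehat\tau$.

Put $u=v^*-\widehat v$. Outside a set of values of $z$ of probability at most $2n^{-2}$, (A.1) gives $|g_0(\cdot,z)-A_{\widehat v(z)}A_{u(z)}\varphi|\lesssim r^2$. For these $z$, by (A.2),
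$$\|\widehat\ell^{\,\sharp}-A_{u(z)}\varphi\|_{B'}\lesssim\|(\widehat g-g_0)(\cdot,z)\|_B+r^2.$$
Lemma 7 gives the bound for $\widehat\varphi$.

(iii) By Lemma 5 and (C2), $\max_{i\in I_1}|\widetilde\varepsilon_i-\varepsilon_i|\le\kappa^2r$ w.h.p. Since $\varphi$ is monotone and Lipschitz, $\widehat\varphi\ge\varphi-(L+1)\kappa^2r$.

Divide $[-2,2]^{d_x}$ into cells of side $h\asymp\kappa n^{-1/(1+d_x)}$. By (C3) and a union bound, w.h.p. every cell contains some $\varepsilon_{1i}$, $i\in I_1$, with $\varepsilon_{2i}\le\varphi(\varepsilon_{1i})+h$. For $t\in B$, use a cell inside $t+[\kappa^2r,\kappa^2r+2h]^{d_x}$. This gives $\widehat\varphi(t)\le\varphi(t)+C(h+\kappa^2r)$. Finally $|g_0-\varphi|\lesssim r$ on $B\times\mathcal Z$, so (A.3) applies. The estimator does not depend on $\eta$, which can be taken arbitrarily small. □

**Proof of Theorem 2.** In all three parts, $X$ and $Z$ are independent standard normal vectors. We write $\mathbf 1^\top x$ for the sum of the coordinates of $x$.

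*The bound $1-\alpha$.* Fix a small $\eta>0$, and put
$$\kappa=n^\eta,\qquad K=\lceil2/\eta\rceil,\qquad\lambda=r^2/\kappa,\qquad a=\lambda/\kappa^3.$$
Choose a function $\chi$ supported in $[0,1]$ whose moments of orders $0,\dots,K$ vanish, with $\chi=-1$ on $[0,c_K]$ and $|\chi|\le1/2$ elsewhere. To construct it, take on $[1/2,1]$ the polynomial of degree $K$ that cancels the moments of $-I_{[0,c_K]}$, with $c_K>0$ small.

For $\theta\in\{0,1\}$, let
$$Y=\mathbf 1^\top X+\beta^\top Z+U,$$
where $U$ is independent of $(X,Z)$ and is of one of two types.

* With probability $2\lambda$, $U$ has density $\{1+\theta\chi(u/a)\}/(2\lambda)$ on $[0,2\lambda]$.
* Otherwise $U=V(1+G/\kappa)$, where $V$ is uniform on $[\lambda,1]$ and $G$ is an independent standard normal variable conditioned on $|G|\le\kappa/2$.

The second type is supported in $[\lambda/2,3/2]$ and has density at least $2/3$ on $[3\lambda/2,1/2]$. So $U$ has lower endpoint $\theta c_Ka$, and its density is at least $1/2$ from there up to $1/2$. Its mean and variance do not depend on $\theta$. These laws belong to $\mathcal P_{\rm conv}$ and to every $\mathcal P_\gamma$. Their two pure frontiers are parallel hyperplanes at a distance of order $a$.

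Give $\beta$ the prior $N(0,\lambda^2\kappa^{-2}d_z^{-1}I)$. We show that the total variation distance between the two resulting laws of the sample tends to zero. Removing the conditioning on $G$ changes this distance by $o(1)$. Revealing the types and the $V_i$ can only increase it.

Condition on the types, the $V_i$, all $(X_i,Z_i)$, and the responses of the second type. Their joint law does not depend on $\theta$. Given them, $\beta$ is normal with precision matrix
$$\Omega=\kappa^2\Big\{d_z\lambda^{-2}I+\sum_{\text{second type}}V_i^{-2}Z_iZ_i^\top\Big\}.$$
Given the $V_i$, Chevet's inequality (Vershynin, 2018, Section 8.7) bounds the expected operator norm of the matrix with rows $Z_i^\top/V_i$ by $C\{(\sum V_i^{-2})^{1/2}+\sqrt{d_z}/\lambda\}$. Since $EV^{-2}=1/\lambda$ and $n\lambda\le d_z$, we obtain $\|\Omega\|=O_P(\kappa^2d_z/\lambda^2)$.

W.h.p. there are at most $d_z/4$ observations of the first type, and their Gaussian design matrix has smallest singular value at least $\sqrt{d_z}/4$. So w.h.p. the conditional covariance of their values $\beta^\top Z_i$ is at least $(\lambda/\kappa^2)^2I=(\kappa a)^2I$. Their responses can then be written as $U_i+\kappa aG_i'$, with independent standard normal $G_i'$, plus an independent vector whose law does not depend on $\theta$.

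Expand the normal density by Taylor's formula in $L_1$ and use the vanishing moments of $\chi$. The two laws of $U_i+\kappa aG_i'$ are then seen to be within $C\kappa^{-K-1}$ in total variation. Since $n\kappa^{-K-1}\to0$, the claim follows.

Thus $\theta$ cannot be tested consistently, and $\varphi$ cannot be estimated with loss $o(a)$ w.h.p. For $\tau$, truncate $\widehat\tau(X,Z)-\mathbf 1^\top X$ to $[-1,1]$ and average it over the known law of $(X,Z)$ given $X\in T$. We have $\tau(X,Z)-\mathbf 1^\top X=\beta^\top Z+\theta c_Ka$, and $|\beta|\le\lambda$ w.h.p. So the average is $\theta c_Ka+o(a)+O(\Delta(\widehat\tau))$, and loss $o(a)$ is again impossible. As $a\asymp n^{-(1-\alpha)-4\eta}$ and $\eta$ is arbitrary, the bound follows.

*The bound $1/2$ for $\varphi$.* Let $Y=\mathbf 1^\top X+U$, where $U$ has density $1+\theta cn^{-1/2}(2u-1)$ on $[0,1]$. For small $c$, the laws of the sample for $\theta=0,1$ are within $1/2$ in total variation. The means of $Y$ differ by $cn^{-1/2}/6$ and the variances by $O(1/n)$. The supports agree, so the pure frontiers are at a distance of order $n^{-1/2}$.

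*The bound $\gamma/(\gamma+d_x)$.* This is the classical construction. Divide $T$ into cells $Q$ with centers $x_Q$ and side $h$, a small multiple of $n^{-1/(\gamma+d_x)}$. Take a smooth nonzero bump $b\ge0$ supported in $(-1/2,1/2)^{d_x}$, and put
$$\psi_\theta(x)=\sum_l\log(1+e^{x_l})+ch^\gamma\sum_Q\theta_Q\,b\Big(\frac{x-x_Q}h\Big),\qquad\theta_Q\in\{0,1\}.$$
For small $c$ these functions are nondecreasing, satisfy (3), and are convex if $\gamma=2$. Let $Y-\psi_\theta(X)$ be uniform on $[0,1]$ and independent of $(X,Z)$, so that $\tau=\psi_\theta$.

Changing one $\theta_Q$ changes the law of the sample by at most $Cnh^{\gamma+d_x}\le1/2$ in total variation. By Assouad's lemma (Tsybakov, 2009, Section 2.7), the maximal expected loss for $\tau$ is at least a constant times $h^\gamma$. We may truncate any estimator to the band of width $O(h^\gamma)$ that contains all $\psi_\theta$. So a loss of this order occurs with probability bounded away from zero.

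Finally, $\psi_\theta=EY+(\operatorname{Var}Y)^{1/2}\varphi$, and both moments can be estimated at the root-$n$ rate. The bound therefore transfers to $\varphi$ if $\gamma/(\gamma+d_x)<1/2$. Otherwise it follows from the bound $1/2$. □

**Proof of Theorem 3.** Suppose that a polynomial-time estimator attains an exponent $s>\gamma(1-\alpha)/2$. Choose $0<\eta<\alpha$ with $\gamma(1-\alpha)/2+\gamma\eta<s$. Given the dimension $q$ in (H), set
$$n=\lceil q^{1/\eta}\rceil,\qquad \kappa=n^\eta\ge q,\qquad \delta=r/\kappa,\qquad a=\delta^\gamma/4.$$
Then $n^{-s}=o(a)$, and $d_z>q$ for large $q$. We construct a test contradicting (H) with $c=2/\eta$, for which $E|e_i|=O(n^{-2})$.

*Step 1: a family of laws.* Let $\Psi(u)=\cos^2(\pi u)$, and let a superscript $(1)$ denote a first coordinate. Let $Z$ and $\xi\in\mathbb R^{d_x}$ be standard normal and $V$ uniform on $[0,1]$, all independent. For $\beta\in\mathbb R^{d_z}$ and $\theta\in[0,1)$, put
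$$X=\xi+(\beta^\top Z,0,\dots,0),\qquad \Theta=\xi^{(1)}/\delta+\theta,\qquad Y=\mathbf 1^\top X+V+aI\{V<a\Psi(\Theta)\}. \tag{A.14}$$
This is model (2) with $\varepsilon_1=\xi$ and constant scales. Given $\xi$, the variable $Y-\mathbf 1^\top X$ has lower endpoint $a\Psi(\Theta)$ and density at least one on $[a\Psi(\Theta),1]$.

Up to standardization, the pure frontier is $\mathbf 1^\top t+a\Psi(t^{(1)}/\delta+\theta)$. It is increasing because $\pi a/\delta<1$. Its modulus $\omega(t,h)$ is at most $Ca\min(h/\delta,h^2/\delta^2)\le Ch^\gamma$. So the law belongs to $\mathcal P_\gamma$.

The indicator term in (A.14) changes the conditional mean and variance of $Y$ given $Z$ by $O(a^2)$. Hence, with $s_0^2=d_x+1/12$ and for $t\in T$,
$$s_0\varphi(t)+\tfrac12-\mathbf 1^\top t=a\Psi(t^{(1)}/\delta+\theta)+O(a^2),\qquad \tau(X,Z)-\mathbf 1^\top X=a\Psi(\Theta). \tag{A.15}$$

*Step 2: a part of $\beta$ that is independent of the outputs.* Give $\beta$ the prior $N(0,I/n)$ and consider observations $i=0,\dots,n$. Let $\mathbf Z$ be their design matrix and $\mathbf x$ the vector of their first outputs. Then
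$$\mathbf x\mid\mathbf Z\sim N(0,I+\mathbf Z\mathbf Z^\top/n),\qquad \beta\mid\mathbf Z,\mathbf x\sim N(\Sigma\mathbf Z^\top\mathbf x,\Sigma),\qquad\Sigma=(nI+\mathbf Z^\top\mathbf Z)^{-1}.$$
W.h.p. $\|\mathbf Z\|\le3\sqrt n$, and then $\Sigma\ge I/(10n)$. On this event we can write $\beta=\beta^\circ-\delta\nu$, where
$$\beta^\circ\mid\mathbf Z,\mathbf x\sim N\Big(\Sigma\mathbf Z^\top\mathbf x,\ \Sigma-\frac I{10n}\Big),\qquad \nu\sim N\Big(0,\frac I{10n\delta^2}\Big),$$
and $\nu$ is independent of $(\mathbf Z,\mathbf x,\beta^\circ)$. The phases become
$$\Theta_i=(\mathbf x_i-Z_i^\top\beta^\circ)/\delta+\theta+\nu^\top Z_i. \tag{A.16}$$
Since $\Psi$ has period one, the whole sample can be generated in polynomial time from the pairs $(Z_i,\nu^\top Z_i\bmod1)$, without knowing $\nu$. One draws $\mathbf x$, then $\beta^\circ$, the other outputs and the $V_i$, and applies (A.16) and (A.14).

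*Step 3: embedding the lattice problem.* The variable $|\nu|^2$ concentrates around $\kappa^2/10$, so it exceeds $q$ w.h.p. Given pairs $(G_i,\vartheta_i)$, draw independently a number $\varrho$ with the law of $|\nu|$, vectors $G_i'\sim N(0,I_{d_z-q})$, and a uniformly distributed orthogonal matrix $O$. Put
$$Z_i=O(G_i,G_i'),\qquad\vartheta_i'=\vartheta_i+(\varrho^2-q)^{1/2}(G_i')^{(1)}\pmod1.$$
Run Step 2 with $\vartheta_i'$ in place of $\nu^\top Z_i$. If $\varrho^2\le q$ or $\|\mathbf Z\|>3\sqrt n$, which has probability $o(1)$, the test below rejects.

Under (1), $\vartheta_i'=\nu^\top Z_i+e_i$ modulo one, with
$$\nu=O\big(\sqrt q\,w,\ (\varrho^2-q)^{1/2},\ 0,\dots,0\big).$$
This vector is rotation invariant with norm $\varrho$, so it has the law required in Step 2, up to the excluded event. It is independent of the $Z_i$, since these are standard normal given $(O,w,\varrho)$. The noise variables $e_i$ change one of the indicators in (A.14) with probability $O(naE|e_i|)=o(1)$. Up to $o(1)$ in total variation, we have thus generated a sample from (A.14) with $\beta$ drawn from its prior.

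If instead the $\vartheta_i$ are uniform, then modulo one the computed phases $\Theta_i$ are i.i.d. uniform, and independent of $\theta$ and of all $(X_i,Z_i,V_i)$.

*Step 4: the test.* Compute the estimator from observations $1,\dots,n$. Let $\pi_0<1$ be the largest probability that $\Psi$ of a uniform phase falls in a given interval of length $1/5$.

For an estimator of $\varphi$, draw $\theta$ uniformly on $[0,1)$ and $t$ uniformly on $T$. Accept if
$$\big|s_0\widehat\varphi(t)+\tfrac12-\mathbf 1^\top t-a\Psi(t^{(1)}/\delta+\theta)\big|\le a/10.$$
Under (1) the acceptance probability tends to one, by (A.15), $n^{-s}=o(a)$ and Markov's inequality. In the uniform case the sample is independent of $\theta$, so the acceptance probability is at most $\pi_0$.

For an estimator of $\tau$, take $\theta=0$, which fixes the law of $\varepsilon$. Accept if
$$2X_0\in T\qquad\text{and}\qquad\big|\widehat\tau(X_0,Z_0)-\mathbf 1^\top X_0-a\Psi(\Theta_0)\big|\le a/10.$$
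Under (1) we have $X_0-\xi_0=o_P(1)$, and the same argument shows that the acceptance probability tends to $p_0=P(2\xi\in T)>0$. In the uniform case $\Theta_0$ modulo one is independent of $(\widehat\tau,X_0,Z_0)$, so the acceptance probability is at most $\pi_0p_0+o(1)$.

In both cases the two acceptance probabilities are separated by a constant. Because of the rotation they do not depend on $w$. Repeating the test $q$ times on fresh pairs, and comparing the frequency of acceptance with a fixed threshold, gives an error probability tending to zero. Since $n$ is polynomial in $q$, this contradicts (H). □

## References

Adamczak, R., Litvak, A.E., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *Journal of the American Mathematical Society*, **23**, 535-561.

Aigner, D.J. and Chu, S.F. (1968). On estimating the industry production function. *American Economic Review*, **58**, 826-839.

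Bruna, J., Regev, O., Song, M.J. and Tang, Y. (2021). Continuous LWE. *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 694-707.

Cazals, C., Florens, J.-P. and Simar, L. (2002). Nonparametric frontier estimation: a robust approach. *Journal of Econometrics*, **106**, 1-25.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Diakonikolas, I., Gao, C., Kane, D.M., Lafferty, J. and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.

Florens, J.-P., Simar, L. and Van Keilegom, I. (2011). Frontier estimation in nonparametric location-scale models. IAP Technical Report 11032. Published version: *Journal of Econometrics*, **178** (2014), 456-470.

Girard, S., Iouditski, A. and Nazin, A. (2005). Linear programming problems for $L_1$-optimal frontier estimation. arXiv:1103.5913.

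Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli*, **15**, 614-633.

Jeong, S.O., Park, B.U. and Simar, L. (2010). Nonparametric conditional efficiency measures: asymptotic properties. *Annals of Operations Research*, **173**, 105-122.

Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Annals of Statistics*, **42**, 1970-2002.

Kim, D., Lee, D., Seo, J. and Song, Y. (2023). Toward practical lattice-based proof of knowledge from Hint-MLWE. *Advances in Cryptology, CRYPTO 2023*.

Korostelev, A.P., Simar, L. and Tsybakov, A.B. (1995a). Efficient estimation of monotone boundaries. *Annals of Statistics*, **23**, 476-489.

Korostelev, A.P., Simar, L. and Tsybakov, A.B. (1995b). On estimation of monotone and convex boundaries. *Publications de l'Institut de Statistique de l'Université de Paris*, **39**, 3-18.

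Korostelev, A.P. and Tsybakov, A.B. (1993). *Minimax Theory of Image Reconstruction.* Springer, New York.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, **30**, 307-358.

Mastromarco, C., Simar, L. and Van Keilegom, I. (2025). Estimating nonparametric conditional frontiers and efficiencies: a new approach. *The Econometrics Journal*.

Simar, L. and Wilson, P.W. (2007). Estimation and inference in two-stage, semi-parametric models of production processes. *Journal of Econometrics*, **136**, 31-64.

Song, M.J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *Advances in Neural Information Processing Systems*, **34**.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

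Yi, Y. and Neykov, M. (2024). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*, **30**. arXiv:2108.07630.
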